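# On dimension-free limits of the Euler preconditioned SHSS iterative method for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far $k$ steps of the Euler preconditioned single-step HSS (EP-SHSS) method, with a fixed shift and a fixed angle, can reduce the residual of a complex symmetric system with positive semi-definite real and imaginary parts. Consider the systems, of all orders, whose numerical range subtends the angle $2\delta>0$ at the origin, and measure the relative residual for the worst consistent right-hand side. We prove that its infimum over these systems and all parameters is
$$\Big(1+O\big(\tfrac1k\big)\Big)\Big(\frac{\pi(\pi/2-\delta)\tan\delta}{k}\Big)^k .$$
The lower bound comes from an inequality for powers of accretive matrices, and it is matched by tridiagonal systems of order $\lceil k/2\rceil$. If the rotated Hermitian part has condition number at most a fixed $\kappa>1$ on the range of the coefficient matrix, the $k$th root of the infimum is asymptotic to $\pi\tan\delta/((\kappa-1)\ln k)$. Both results hold for non-singular and singular systems.

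**Mathematics Subject Classification.** 65F10, 15A60, 47A63.

**Keywords and phrases.** Complex symmetric linear systems, EP-SHSS method, lower bounds, accretive matrices, semi-convergence.

## 1. Introduction

Consider the linear system
$$Ax\equiv(W+\mathrm iT)x=b,\tag{1.1}$$
where $W,T\in\mathbb R^{n\times n}$ are symmetric positive semi-definite and $b\in\mathbb C^n$. Such systems arise in structural dynamics and from damped Helmholtz equations. The nonzero values of $x^*Ax$ lie in the first quadrant. Let $\phi_-<\phi_+$ be their extreme arguments, so that $\tan\phi_\pm\in[0,\infty]$ are the extreme generalized eigenvalues of $Tx=\mu Wx$ on the range of $A$. We put
$$\delta=\frac{\phi_+-\phi_-}{2}\in\Big(0,\frac\pi4\Big],\qquad \gamma=\frac\pi2-\delta,\qquad \theta^*=\frac{\phi_++\phi_-}{2}.$$

For non-singular $A$, many methods reduce (1.1) to real positive definite subsystems. Examples are the method of Axelsson and Kucherov [2] and the MHSS and PMHSS methods [4, 5], which descend from HSS [6]. Li and Wu [19] introduced the single-step HSS method, and Zeng and Ma [21] gave a parameterized version. Li and Ma [18] proposed the EP-SHSS method
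$$\big[\alpha I+\cos\theta\,W+\sin\theta\,T\big]x^{(k+1)}=\big[\alpha I-\mathrm i(\cos\theta\,T-\sin\theta\,W)\big]x^{(k)}+e^{-\mathrm i\theta}b,\tag{1.2}$$
where $\alpha>0$ and $\theta\in[0,\pi/2]$. For singular $A$, semi-convergence was studied for HSS in [3], for MHSS in [9] and for (1.2) in [18].

The estimates known for (1.2) are geometric in $k$. The unshifted method [17] has the factor $\tan\delta$ at $\theta=\theta^*$. Theorem 3.2 of [18] optimizes the shift with the Rayleigh quotients of an eigenvector held fixed, which leads to the factor $\sin\delta$. This value cannot be improved when $W$ and $T$ commute (Remark 2.1). In general, however, the eigenvectors move with $\alpha$, and this analysis does not show how much the shift can gain.

In this paper we find the limit of that gain. Fix $\phi_\pm$, and let $\mathcal A$ be the class of non-singular matrices (1.1), of all orders, with these extreme arguments. Starting (1.2) from $x^{(0)}=0$, define
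$$\mathcal E_k=\inf_{A\in\mathcal A}\ \inf_{\alpha,\theta}\ \max_{b\ne0}\frac{\|b-Ax^{(k)}\|_2}{\|b\|_2}.$$
Let $\mathcal E_k(\kappa)$ be the same infimum when $\cos\theta\,W+\sin\theta\,T$ is required to have condition number at most $\kappa$. We prove that, as $k\to\infty$ with $\kappa>1$ fixed,
$$\mathcal E_k=\Big(1+O\big(\tfrac1k\big)\Big)\Big(\frac{\pi\gamma\tan\delta}{k}\Big)^k,\qquad \mathcal E_k(\kappa)^{1/k}\sim\frac{\pi\tan\delta}{(\kappa-1)\ln k}.\tag{1.3}$$
Thus, on suitable systems depending on $k$, the method beats every geometric rate, but no system of any order allows it to beat (1.3). The spectral radius cannot supply such a lower bound, since its infimum over $\mathcal A$ is zero.

The main tool is a bound for the numerical range of an accretive matrix $G$ in terms of $\|G^k\|_2$. Its simplest case is
$$\Big\|\frac{G+G^*}2\Big\|_2\le\frac{\|G^k\|_2^{1/k}}{\sin(\pi/k)}\qquad(G+G^*\succeq0,\ k\ge2),\tag{1.4}$$
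where the constant is attained for every even $k$.

The closest results known to us are the Landau–Kolmogorov inequalities for dissipative operators [10, 16], which involve $G^kx$ for a single vector $x$. For the Hermitian part, the sharp single-vector constant [15] gives a bound on $\|G^k\|_2$ that is weaker than (1.4) by a factor of order $\sqrt k$. We use the full operator norm through Andô's theorem [1], and we also treat the rotated Hermitian parts that (1.3) requires. Related bounds in terms of eigenvalues, such as those of Davies and Simon [12] and Kahan [14], depend on the dimension. The recent lower bounds [8, 13] apply to all matrix-vector algorithms on a hard system, whereas ours apply to one method on every system.

Section 2 normalizes the iteration matrix. Section 3 proves (1.3) and (1.4), and Section 4 treats singular systems. Examples are given in Section 5 and conclusions in Section 6.

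## 2. The EP-SHSS method and its normalized iteration matrix

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\operatorname{Num}(G)$ is the numerical range of $G$. We write $\operatorname{Re}G=(G+G^*)/2$ and $\operatorname{Im}G=(G-G^*)/(2\mathrm i)$. Put
$$H=\cos\theta\,W+\sin\theta\,T,\qquad S=\cos\theta\,T-\sin\theta\,W,\qquad M=\alpha I+H.$$
Then $e^{-\mathrm i\theta}A=H+\mathrm iS$, and the iteration matrix of (1.2) is $\mathcal T=M^{-1}(\alpha I-\mathrm iS)$. It is similar to the complex symmetric matrix
$$G=M^{1/2}\mathcal TM^{-1/2}=I-e^{-\mathrm i\theta}M^{-1/2}AM^{-1/2},\qquad \operatorname{Re}G=\alpha M^{-1}\succ0.\tag{2.1}$$

**Lemma 2.1.** *Assume that $A\in\mathcal A$, $\alpha>0$ and $\theta\in[0,\pi/2]$. Then*
$$\max_{b\ne0}\frac{\|b-Ax^{(k)}\|}{\|b\|}=\|\mathcal T^k\|\ge\|G^k\|.$$
*Moreover, for $G'=G$ or for $G'=G^*$,*
$$\lambda_{\max}\big(\operatorname{Re}(e^{\mathrm i\gamma}G')\big)\ge\cos\gamma.\tag{2.2}$$

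*Proof.* The residual is $A\mathcal T^kA^{-1}b$. Since $A=e^{\mathrm i\theta}M(I-\mathcal T)$, we have $A\mathcal T^kA^{-1}=M\mathcal T^kM^{-1}=(\mathcal T^k)^\top$, which gives the equality. Since $G^*=\overline G$ and $M$ is real,
$$\|G^k\|^2=\rho\big(\overline{G^k}G^k\big)=\rho\big(\overline{\mathcal T^k}\mathcal T^k\big)\le\|\mathcal T^k\|^2 .$$

By (2.1), the extreme arguments of $\operatorname{Num}(I-G)$ are $\phi_\pm-\theta$. One of them has modulus in $[\delta,\pi/2]$. Hence, for one choice of $G'$ and some unit vector $x$, we have $x^*(I-G')x=de^{\mathrm i\beta}$ with $d>0$ and $\delta\le\beta\le\pi/2$. Then $\operatorname{Re}(e^{\mathrm i\gamma}x^*G'x)=\cos\gamma-d\cos(\gamma+\beta)\ge\cos\gamma$. □

To construct examples we reverse (2.1). Call a matrix $K$ *admissible* if it is unitarily similar to a complex symmetric matrix, $0\preceq\operatorname{Re}K\prec I$, and the extreme arguments of $\operatorname{Num}(I-K)$ are $\pm\delta$.

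**Lemma 2.2.** *Assume that $K$ is admissible and is written in complex symmetric form. For $0<r<1$, put*
$$G=rI+(1-r)K,\qquad M=(\operatorname{Re}G)^{-1},\qquad A=e^{\mathrm i\theta^*}M^{1/2}(I-G)M^{1/2}.$$
*Then $A\in\mathcal A$. For $\alpha=1$ and $\theta=\theta^*$, we have $H=M-I$, and the matrix (2.1) is $G$.*

*Proof.* The matrix $M$ is real symmetric positive definite, so $A$ is complex symmetric. Since $I-G=(1-r)(I-K)$, the set $\operatorname{Num}(A)$ omits $0$ and has extreme arguments $\theta^*\pm\delta=\phi_\pm$. It therefore lies in the first quadrant, so $W,T\succeq0$. Finally, $H=M^{1/2}(I-M^{-1})M^{1/2}=M-I$, and the last assertion follows from (2.1). □

**Remark 2.1.** If $WT=TW$, as in the test problems of [18], then $I-\mathcal T$ has eigenvalues with arguments $\phi_\pm-\theta$. Hence $\|\mathcal T^k\|\ge\sin^k\delta$ for all parameters. Any faster convergence requires $WT\ne TW$.

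## 3. Lower bounds and extremal systems for non-singular case

Let $\Pi$ be the open right half-plane and $\mathbb D$ the open unit disk. For $k\ge2$, put
$$\nu=\frac1{\sin(\pi/k)},\qquad \nu'=\begin{cases}\nu,&k\text{ even},\\ \nu\cos\frac{\pi}{2k},&k\text{ odd}.\end{cases}$$
Both numbers are at least $k/\pi$, and both equal $(k/\pi)(1+O(k^{-2}))$. We begin with three lemmas.

**Lemma 3.1.** [1] *Assume that $F$ is holomorphic on $\Pi\times\mathbb D$ with $\operatorname{Re}F\ge0$. If $Z$ and $C$ are commuting matrices with $\operatorname{Re}Z\succ0$ and $\|C\|<1$, then $\operatorname{Re}F(Z,C)\succeq0$.*

This is Andô's inequality $\|f(C_1,C_2)\|\le\sup_{\mathbb D^2}|f|$ for the commuting strict contractions $C_1=(I-Z)(I+Z)^{-1}$ and $C_2=C$, applied to $(F-1)/(F+1)$ after a Cayley transform of the first variable.

**Lemma 3.2.** *Let $k\ge2$. There is a holomorphic function $\Psi(z,w)$ on $\Pi\times\mathbb D$ which vanishes when $w=z^k$ and has the following properties for each fixed $w\in\mathbb D$.*

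*(a) It extends continuously to $z\in\overline\Pi$, and $|\Psi|<1$ there.*

*(b) $\Psi(z,w)=1-2\nu/z+o(1/|z|)$ as $z\to\infty$ in $\overline\Pi$.*

*(c) For $s>0$,*
$$\Psi(-\mathrm is,w)=e^{-2\mathrm i\Sigma(s)}\,\frac{1+s^{-k}\zeta}{1+s^{-k}},$$
*where $|\zeta|<1$ and $\Sigma(s)>0$. If $k\ge6$, then $\Sigma(s)\le\dfrac\nu s\Big(1+\dfrac3{4s^2}\Big)$.*

*Proof.* Define the zero-free function $Q$ on $\Pi$ by
$$\log Q(z)=\frac2\pi\int_0^\infty\frac{z\ln(1+u^k)}{z^2+u^2}\,du .$$
The real part of $\log Q$ is the Poisson integral of the $C^2$ function $\ln(1+|y|^k)$. By the Plemelj–Privalov theorem, $\log Q$ and its derivative extend continuously to the imaginary axis. We have $|Q(\mathrm iy)|=1+|y|^k$, $\log Q(0)=0$ and
$$(\log Q)'(0)=\frac2\pi\int_0^\infty\frac{\ln(1+u^k)}{u^2}\,du=2\nu.$$
The last step uses integration by parts and the formula
$$\int_0^\infty\frac{u^{p-1}}{1+u^k}\,du=\frac{\pi}{k\sin(p\pi/k)},\qquad0<p<k.\tag{3.1}$$
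The substitution $u\mapsto1/u$, together with $\frac2\pi\int_0^\infty\frac{z\ln u}{z^2+u^2}\,du=\log z$, gives $Q(z)=z^kQ(1/z)$. Now set
$$\Psi(z,w)=\frac{z^k-w}{Q(z)}=\frac{1-wz^{-k}}{Q(1/z)} .$$
The second expression gives (b). The first gives $|\Psi(\mathrm iy,w)|<1$, and (a) follows from the maximum principle.

The formula in (c) holds with $2\Sigma(s)=\operatorname{Im}\log Q(\mathrm i/s)$. Substituting $u=1/(sx)$ in the boundary integral and integrating by parts, we get
$$\Sigma(s)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\infty\frac{\ln(1+(sx)^{-k})}{1-x^2}\,dx=\frac k\pi\int_0^\infty\frac{\ell(x)}{1+s^kx^k}\,dx,\qquad \ell(x)=\frac1{2x}\ln\Big|\frac{1+x}{1-x}\Big| .$$
In particular, $\Sigma(s)>0$.

Let $\Lambda(X)=\int_0^X\ell$. For $X\le1$,
$$\Lambda(X)=\sum_{j\ge0}\frac{X^{2j+1}}{(2j+1)^2}\le X+\Big(\frac{\pi^2}8-1\Big)X^3.$$
For $X>1$, the invariance of $\ell(x)\,dx$ under $x\mapsto1/x$ gives
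$$\Lambda(X)=\frac{\pi^2}4-\Lambda(1/X)\le\frac{\pi^2}4-\frac1X\le X+\frac12.$$
Thus $\Lambda(X)\le X+X^3/2$ for all $X>0$. Since the weight $(1+s^kx^k)^{-1}$ decreases to zero, replacing $\ell(x)$ by $1+\frac32x^2$ can only increase the integral. For $k\ge6$, (3.1) then gives
$$\Sigma(s)\le\frac\nu s+\frac{3}{2s^3\sin(3\pi/k)} ,$$
and $\sin(3\pi/k)\ge2\sin(\pi/k)$ completes the proof. □

Our extremal matrices are Livšic triangular models, whose Hermitian part has rank one. The model with equal eigenvalues is the extremal matrix in [12]. We instead space the eigenvalues evenly on a semicircle, like the poles of a Butterworth filter [7].

**Lemma 3.3.** *Let $k\ge2$, $m=\lceil k/2\rceil$ and $\omega_j=(m+1-2j)\pi/k$ for $1\le j\le m$. Let $B$ be the upper triangular matrix with $B_{jj}=e^{\mathrm i\omega_j}$ and $B_{jl}=2\sqrt{\cos\omega_j\cos\omega_l}$ for $j<l$.*

*(a) $\operatorname{Re}B$ is positive semi-definite of rank one, $\|\operatorname{Re}B\|=\nu'$, and $B^k=(-1)^{m+1}I$.*

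*(b) If $k\ge8$, then $K=\sigma B$ is admissible for some $0<\sigma\le\tan\delta\tan(\gamma/\nu')$. Its complex symmetric form can be chosen tridiagonal, with diagonal real part.*

*Proof.* (a) We have $|\omega_j|<\pi/2$, and the entries of $\operatorname{Re}B$ are $\sqrt{\cos\omega_j\cos\omega_l}$. Its only nonzero eigenvalue is $\sum_j\cos\omega_j=\sin(m\pi/k)/\sin(\pi/k)=\nu'$. The eigenvalues of $B$ are distinct, and each has $k$th power $(-1)^{m+1}$.

(b) Put $\tau=\tan\delta\le1$ and $\sigma=\tau\tan\eta$ with $0<\eta<\pi/4$. For $s\ge\tau$, define the positive decreasing function
$$\Phi(s)=\sum_{j=1}^m\arctan\frac{\sigma\cos\omega_j}{s+\sigma\sin\omega_j}.$$
Pairing $\omega_j$ with $-\omega_j$ and using the concavity of $\arctan$ on $[0,\infty)$, we find
$$\Phi(\tau)=\frac12\sum_j\arctan(\tan2\eta\,\cos\omega_j)\ge\eta\nu'.$$
We have $\gamma/\nu'\le\pi^2/16<\pi/4$, and $\Phi(\tau)\to0$ as $\eta\to0$. So we can choose $\eta\le\gamma/\nu'$ with $\Phi(\tau)=\gamma$.

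Write $K=gg^*-\mathrm iJ$ with $J$ Hermitian. Computing $\det(sI-\mathrm iK)$ in two ways gives
$$\det(sI-J)-\mathrm i\,g^*\operatorname{adj}(sI-J)\,g=\prod_j(s+\sigma\sin\omega_j-\mathrm i\sigma\cos\omega_j).$$
For $s\ge\tau$ the right side has argument $-\Phi(s)\in(-\pi/2,0)$, so $\det(sI-J)>0$. Hence $\tau I-J\succ0$. Taking $s=\tau$ gives $g^*(\tau I-J)^{-1}g=\tan\gamma=1/\tau$. It follows that $\tau(I-gg^*)-J$ is positive semi-definite and singular. The matrix $K^*$ has the same eigenvalues as $K$, so the same is true of $\tau(I-gg^*)+J$.

Adding these two matrices shows that $\|g\|\le1$. If $\|g\|=1$, both would annihilate $g$, and then $Kg=g$. This is impossible because $\rho(K)=\sigma<1$. Thus $\operatorname{Re}K\prec I$, and the extreme arguments of $\operatorname{Num}(I-K)$ are exactly $\pm\delta$.

Finally, Householder reduction followed by a diagonal unitary scaling gives an orthonormal basis, starting with $g/\|g\|$, in which $J$ is real and tridiagonal. In this basis $K$ has the stated form. □

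We can now prove the inequality for accretive matrices.

**Theorem 3.1.** *Assume that $G$ is a complex square matrix with $\operatorname{Re}G\succeq0$.*

*(a) For $k\ge2$, $\|\operatorname{Re}G\|\le\nu\|G^k\|^{1/k}$. The constant is attained for every even $k$.*

*(b) For $k\ge8$, any $\gamma\in(0,\pi/2]$ and $t=\gamma/\nu$,*
$$\lambda_{\max}\big(\operatorname{Re}(e^{\mathrm i\gamma}G)\big)\le\sin\gamma\,\Big(\frac1t+\frac{4t}3\Big)\|G^k\|^{1/k}.$$

*Proof.* By scaling and continuity, it suffices to assume $\operatorname{Re}G\succ0$ and $\|G^k\|<1$, and to prove the bounds with $\|G^k\|^{1/k}$ replaced by $1$.

(a) For fixed $w$, the function $h_0=(1+\Psi)/(1-\Psi)$ has positive real part on $\Pi$. By Lemma 3.2(b), $h_0(x,w)/x\to1/\nu$ as $x\to+\infty$. The Herglotz representation then shows that $F=h_0-z/\nu$ has non-negative real part. Since $F(z,z^k)=1-z/\nu$, Lemma 3.1 with $(Z,C)=(G,G^k)$ gives $\operatorname{Re}G\preceq\nu I$. For even $k$, equality in (a) holds for $G=B$ by Lemma 3.3(a).

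(b) Note that $t\le\pi^2/16<1$. Put $a=(1+t^2)/t$ and
$$h=\frac{1+e^{2\mathrm i\gamma}\Psi}{1-e^{2\mathrm i\gamma}\Psi},\qquad F(z,w)=-\mathrm i(z+\mathrm ia)\big(h(z,w)-\mathrm i\cot\gamma\big)+\frac t3 .$$
We claim that $\operatorname{Re}F\ge0$. Fix $w\in\mathbb D$. By Lemma 3.2, $h$ is continuous on $\overline\Pi$, has positive real part, and equals $\mathrm i\cot\gamma+O(1/|z|)$ at infinity. So $F(\cdot,w)$ is bounded and continuous on $\overline\Pi$, and it is enough to check the claim on the imaginary axis. There
$$\operatorname{Re}F(\mathrm iy,w)=(y+a)\operatorname{Re}h(\mathrm iy,w)+\frac t3,$$
which is positive for $y\ge-a$.

Let $y=-s$ with $s>a$, and put $\vartheta=\gamma-\Sigma(s)$. Since $\nu/s\le\gamma/(1+t^2)$ and $1/s\le t$, Lemma 3.2(c) gives
$$\frac\pi2>\vartheta\ge\gamma-\gamma\,\frac{1+3t^2/4}{1+t^2}=\frac{\nu t^2}{4a},\qquad\text{so}\qquad\sin\vartheta\ge\frac{\nu t^2}{2\pi a}.\tag{3.2}$$
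Put $v=e^{2\mathrm i\gamma}\Psi(-\mathrm is,w)=e^{2\mathrm i\vartheta}(1+s^{-k}\zeta)/(1+s^{-k})$. From $|1-\zeta|^2\le2(1-\operatorname{Re}\zeta)$ we get
$$|e^{2\mathrm i\vartheta}-v|^2\le s^{-k}(1-|v|^2).$$
The automorphism $\xi\mapsto(\xi-v)/(1-\bar v\xi)$ of $\mathbb D$ sends $1$ and $e^{2\mathrm i\vartheta}$ to points at distance at most $2$. Written out, this says
$$(1-|v|^2)\sin\vartheta\le|1-v|\,|e^{2\mathrm i\vartheta}-v|.$$
Combining the last two inequalities yields
$$\operatorname{Re}h(-\mathrm is,w)=\frac{1-|v|^2}{|1-v|^2}\le\frac{s^{-k}}{\sin^2\vartheta}.$$
Elementary maximization gives $(s-a)s^{-k}\le a^{1-k}/(e(k-1))$. Using (3.2), $1/a\le t$ and $\nu\ge8/\pi$, we obtain
$$(s-a)\operatorname{Re}h(-\mathrm is,w)\le\frac{4\pi^2\,t^{k-7}}{e(k-1)\nu^2}\le\frac{\pi^4}{112\,e}\,t<\frac t3 .$$
This proves the claim.

When $w=z^k$ we have $h=1$, so
$$F(z,z^k)=-\frac{e^{\mathrm i\gamma}}{\sin\gamma}(z+\mathrm ia)+\frac t3.$$
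Lemma 3.1 now gives $\operatorname{Re}(e^{\mathrm i\gamma}G)\preceq(a+t/3)\sin\gamma\cdot I$, which is the required bound. □

The following theorem is our main result.

**Theorem 3.2.** *Let $k\ge8$ and $t=\gamma\sin(\pi/k)$. For every $A\in\mathcal A$, $\alpha>0$ and $\theta\in[0,\pi/2]$,*
$$\|\mathcal T^k\|\ge\Big(\frac{t\tan\delta}{1+4t^2/3}\Big)^k.\tag{3.3}$$
*Conversely, for every $\varepsilon>0$ there is a tridiagonal $A\in\mathcal A$ of order $\lceil k/2\rceil$ such that, for $\alpha=1$ and $\theta=\theta^*$,*
$$\|\mathcal T^k\|\le\Big(\tan\delta\,\tan\frac\gamma{\nu'}\Big)^k+\varepsilon.\tag{3.4}$$
*Consequently $\mathcal E_k=(1+O(1/k))(\pi\gamma\tan\delta/k)^k$, with an absolute implied constant.*

*Proof.* Apply Theorem 3.1(b) to the matrix $G'$ in (2.2). This gives
$$\cos\gamma\le\sin\gamma\,\Big(\frac1t+\frac{4t}3\Big)\|G^k\|^{1/k}.$$
Since $\cot\gamma=\tan\delta$ and $\|\mathcal T^k\|\ge\|G^k\|$, (3.3) follows.

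For (3.4), apply Lemma 2.2 to the tridiagonal form of $K=\sigma B$. Then $M$ is diagonal and $A$ is tridiagonal. As $r\to0$, we have $G^k=\pm\sigma^kI+O(r)$, while $I\preceq M\preceq r^{-1}I$. Therefore
$$\mathcal T^k=M^{-1/2}G^kM^{1/2}=\pm\sigma^kI+O(r^{1/2}),$$
and (3.4) holds for small $r$.

Finally, $t/(1+4t^2/3)$ and $\tan(\gamma/\nu')$ both equal $(\pi\gamma/k)(1+O(k^{-2}))$, uniformly in $\gamma$. Taking $k$th powers gives the last assertion. □

**Remark 3.1.** The proof of (3.3) is unchanged if $\alpha I$ in (1.2) is replaced by any real symmetric positive definite matrix. Thus a matrix shift cannot beat (3.3) either.

**Remark 3.2.** The restriction to the stationary iteration is necessary. For $A=\operatorname{diag}(e^{\mathrm i\phi_-},e^{\mathrm i\phi_+})$, GMRES terminates in two steps. If $\delta<\pi/4$, two steps of (1.2) with the different angles $\phi_-,\phi_+$ and a small shift also make the residual arbitrarily small.

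The systems built for (3.4) become ill-conditioned as $r\to0$. To find what is possible when the condition number is bounded, we need two more lemmas.

**Lemma 3.4.** [11] *If $f$ is holomorphic near $\operatorname{Num}(Z)$, then $\|f(Z)\|\le(1+\sqrt2)\max_{\operatorname{Num}(Z)}|f|$.*

**Lemma 3.5.** *Assume that $k\ge3$, $\|Z^k\|\le1$ and $r_0I\preceq\operatorname{Re}Z\preceq(r_0+L)I$, where $r_0,L>0$. Then*
$$\|\operatorname{Im}Z\|\le2+3L+\frac L\pi\ln\Big(1+\frac{\pi k}L\Big).$$

*Proof.* On the strip $r_0\le\operatorname{Re}z\le r_0+L$, put
$$w=e^{\mathrm i\pi(z-r_0)/L},\qquad\beta=e^{2\pi/L}-1,\qquad\psi(z)=\frac{1-w}{1-w-\mathrm i\beta w}.$$
Since $\operatorname{Im}w\ge0$, the function $\psi$ is holomorphic near the strip. For $w\ne1$ we have $\psi=1/(1+v)$, where $v=-\mathrm i\beta w/(1-w)$ has non-negative real part. Hence $|\psi|\le\min\{1,1/|v|\}$ and $|1-\psi|\le|v|$.

In the strip, $|z-r_0|\le|z|$. For $|z|\le2$, convexity gives
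$$\frac1{|v|}=\frac{|w^{-1}-1|}\beta\le\frac{e^{\pi|z|/L}-1}\beta\le\frac{|z|}2.$$
So $|\psi(z)|\le|z|/2$ throughout the strip. Lemma 3.4, applied to $(\psi(z)/z)^k$, yields
$$\|\psi(Z)^k\|\le(1+\sqrt2)\,2^{-k}\|Z^k\|\le(1+\sqrt2)/8.\tag{3.5}$$

Let $N=1+k\beta/2$. If $N|w|\le1$, then $|1-\psi^k|\le k\beta|w|/(1-1/N)=2N|w|$. Thus, throughout the strip,
$$|1-\psi^k|\le2\min\{1,N|w|\}\le2(N|w|)^{1/\pi}.$$
Since $|w|^{-1/\pi}=|e^{-\mathrm iz/L}|$, this says that $|e^{-\mathrm iz/L}(1-\psi^k)|\le2N^{1/\pi}$. By Lemma 3.4 and (3.5),
$$\|e^{-\mathrm iZ/L}\|\le\frac{2(1+\sqrt2)N^{1/\pi}}{1-(1+\sqrt2)/8}\le7N^{1/\pi}.$$

Let $Y=\lambda_{\max}(\operatorname{Im}Z)$. Up to a unimodular factor, $e^{-\mathrm iZ/L}$ equals $e^{X+E}$, where $X=\operatorname{Im}Z/L$ and $\|E\|\le1/2$. The Dyson series gives $\|e^{X+E}-e^X\|\le(\sqrt e-1)e^{Y/L}$. Hence $(2-\sqrt e)e^{Y/L}\le7N^{1/\pi}$, and so $Y\le3L+(L/\pi)\ln N$.

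The same argument applies to $Z^*$. The lemma follows from $N\le e^{2\pi/L}(1+\pi k/L)$. □

The matching example uses the logarithmic growth of triangular truncation [14], in the cotangent form due to Mathias [20].

**Theorem 3.3.** *Let $\kappa>1$ and $k\ge3$. Assume that $A\in\mathcal A$, $\alpha>0$, $\theta\in[0,\pi/2]$, and that $H$ is positive definite with condition number at most $\kappa$. Then*
$$\|\mathcal T^k\|^{1/k}\ge\frac{\tan\delta}{4\kappa+\frac{\kappa-1}\pi\ln\big(1+\frac{\pi k}{\kappa-1}\big)}.\tag{3.6}$$
*Moreover, for fixed $\kappa$ and $\phi_\pm$,*
$$\lim_{k\to\infty}\ \mathcal E_k(\kappa)^{1/k}\ln k=\frac{\pi\tan\delta}{\kappa-1}.$$

*Proof.* Put $\sigma=\|G^k\|^{1/k}$ and $Z=G/\sigma$. Then $r_0=\lambda_{\min}(\operatorname{Re}Z)$ satisfies $0<r_0\le\rho(Z)\le1$. By (2.1), $\operatorname{Re}Z$ has condition number at most $\kappa$. So $\|\operatorname{Re}Z\|\le\kappa$, and Lemma 3.5 applies with $L=\kappa-1$. Dividing (2.2) by $\sin\gamma$ gives
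$$\tan\delta\le\sigma\big(\tan\delta\,\|\operatorname{Re}Z\|+\|\operatorname{Im}Z\|\big).$$
Since $\tan\delta\le1$, this proves (3.6) and the lower estimate for the limit.

For the upper estimate, let $k$ be large, $n=\lfloor k/\ln^2k\rfloor$ and $q=\lfloor n/\ln n\rfloor$. For $1\le p\le n$, put
$$u_p=\frac{(2p-1)\pi}n,\qquad x=\frac1{\sqrt n}\big(e^{-\mathrm ijq\pi/n}\big)_{j=1}^n,\qquad f_p=\big(e^{\mathrm iju_p}x_j\big)_{j=1}^n .$$
The vectors $f_p$ form an orthonormal basis. The frequencies of $f_1,\dots,f_q$ are symmetric about zero. Hence the projection $P=\sum_{p\le q}f_pf_p^*$ is a real Toeplitz matrix, with diagonal entries $q/n$.

Define $(K_0)_{jl}=(1+\operatorname{sgn}(l-j))P_{jl}$. Then $K_0$ is real, upper triangular and Toeplitz, and $\operatorname{Re}K_0=P$. If $R$ is the reversal matrix, then $RK_0R=K_0^\top$. It follows that $V^*K_0V$ is complex symmetric for the unitary matrix $V=(I+\mathrm iR)/\sqrt2$.

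We use the identity
$$\frac1n\sum_{p=1}^n\cot\frac{u_p}2\;e^{\mathrm idu_p}=\mathrm i\operatorname{sgn}d,\qquad|d|<n.$$
It holds for $d=0$ by symmetry. The other cases follow by taking differences in $d$, since $\cot(u/2)(e^{\mathrm iu}-1)=\mathrm i(e^{\mathrm iu}+1)$. The identity gives $x^*K_0x=x^*Px-\mathrm i\Gamma$, where
$$\Gamma=\frac1n\sum_{p=1}^n\cot\frac{u_p}2\,f_p^*Pf_p=\frac1n\sum_{p=1}^q\cot\frac{(2p-1)\pi}{2n}\sim\frac{\ln q}\pi\sim\frac{\ln k}\pi .$$

For $0\le c<1$, the set $\operatorname{Num}(I-cK_0)$ lies in $\Pi$ and is symmetric about the real axis. Its largest argument is continuous in $c$, vanishes at $c=0$, and is at least $\arctan(c\Gamma)$. Hence $K=cK_0$ is admissible for some $0<c\le\tan\delta/\Gamma$.

Apply Lemma 2.2 with $r=c/((\kappa-1)(1-c))$, which is less than $1$ for large $k$. The eigenvalues of $\operatorname{Re}G$ are $r$ and $r+(1-r)c$. So $H=(\operatorname{Re}G)^{-1}-I$ has condition number $1+c/(r(1-c))=\kappa$. Also $G=\lambda I+D$, where
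$$\lambda=r+(1-r)\frac{cq}n=(1+o(1))\frac c{\kappa-1},\qquad D^n=0,\qquad\|D\|\le2cn\le2\kappa n\lambda .$$
The binomial theorem gives
$$\|\mathcal T^k\|\le\sqrt\kappa\,\|G^k\|\le\sqrt\kappa\,\lambda^k(1+2\kappa kn)^n.$$
Since $n\ln k=o(k)$, we conclude that
$$\|\mathcal T^k\|^{1/k}\le(1+o(1))\lambda\le(1+o(1))\frac{\pi\tan\delta}{(\kappa-1)\ln k}.\qquad\square$$

**Corollary 3.1.** *Fix $\phi_\pm$ and $\kappa>1$. As $\varepsilon\to0$,*
$$\min\{k:\mathcal E_k<\varepsilon\}\sim\frac{\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)},\qquad\min\{k:\mathcal E_k(\kappa)<\varepsilon\}\sim\frac{\ln(1/\varepsilon)}{\ln\ln\ln(1/\varepsilon)}.$$

*Proof.* For every $k\ge1$, we have $\mathcal E_k(\kappa)\ge\mathcal E_k\ge\mathcal E_{8k}^{1/8}>0$, so both minima tend to infinity. Theorems 3.2 and 3.3 give $-\ln\mathcal E_k\sim k\ln k$ and $-\ln\mathcal E_k(\kappa)\sim k\ln\ln k$. Inverting these relations proves the assertion. □

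## 4. Lower bounds and extremal systems for singular case

When $A$ is singular, $\mathcal T$ has the eigenvalue $1$, and the natural quantity to bound is the residual of a consistent system. With $x^{(0)}=0$, put
$$\mathcal R_k=\max_{0\ne b\in\operatorname{range}(A)}\frac{\|b-Ax^{(k)}\|}{\|b\|}.$$

**Theorem 4.1.** *Assume that the matrix $A$ in (1.1) is singular with extreme arguments $\phi_\pm$, and let $\alpha>0$ and $\theta\in[0,\pi/2]$.*

*(a) For $k\ge8$, (3.3) holds with $\mathcal R_k$ in place of $\|\mathcal T^k\|$. The infimum of $\mathcal R_k$ over all such systems and parameters is $\mathcal E_k$.*

*(b) If the restriction of $H$ to $\operatorname{range}(A)$ is positive definite with condition number at most $\kappa$, where $\kappa>1$, then (3.6) holds in the same way for $k\ge3$. The corresponding infimum is $\mathcal E_k(\kappa)$.*

*Proof.* We use the reduction in [18, Section 4]. If $Ax=0$, then $x^*Wx=x^*Tx=0$. Hence $\operatorname{null}(A)=\operatorname{null}(W)\cap\operatorname{null}(T)$, and this space has a real orthonormal basis. So $U^\top AU=\hat A\oplus0$ for a real orthogonal matrix $U$ and some $\hat A\in\mathcal A$.

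For $U^\top b=(\hat b,0)$, the iterates satisfy $U^\top x^{(k)}=(\hat x^{(k)},0)$, where $\hat x^{(k)}$ are the iterates for $\hat A\hat x=\hat b$. By Lemma 2.1, $\mathcal R_k=\|\hat{\mathcal T}^k\|$, where $\hat{\mathcal T}$ is the iteration matrix for $\hat A$. Every $\hat A\in\mathcal A$ arises in this way, so the assertions follow from Theorems 3.2 and 3.3. □

**Remark 4.1.** The reduced pair may have the generalized eigenvalues $0$ or $\infty$. They must be included when $\phi_\pm$ are computed.

## 5. Numerical examples

We take $\phi_-=0$ and $\phi_+=\pi/2$, so that $\delta=\gamma=\theta^*=\pi/4$. The numbers below are evaluations of closed formulas.

**Example 1.** (An explicit system) The construction of Section 3 can be carried out by hand for $k=4$. Let
$$W=\begin{bmatrix}1&-p\\-p&p^2\end{bmatrix},\qquad T=\begin{bmatrix}1&p\\p&p^2\end{bmatrix},\qquad\alpha=\sqrt2+\sqrt6,\qquad\theta=\frac\pi4 .$$
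With $\sigma=\sqrt{2-\sqrt3}$, as $p\to\infty$,
$$G=\sigma\begin{bmatrix}\sqrt2&-\mathrm i\\-\mathrm i&0\end{bmatrix}+O(p^{-2}).$$
The limit has the eigenvalues $\sigma e^{\pm\mathrm i\pi/4}$, and $M^{1/2}$ has condition number $O(p)$. Hence $\mathcal T^4\to-(7-4\sqrt3)I\approx-0.072\,I$. Without the shift, $\mathcal T^4=I$. For every commuting pair with the same angles, $\|\mathcal T^4\|\ge0.25$.

**Example 2.** (The tolerance $10^{-6}$) Table 1 lists the bounds of Theorem 3.2, rounded outwards.

TABLE 1. Bounds on $\mathcal E_k$ for $\delta=\pi/4$.

| $k$ | 8 | 9 | 10 | 12 | 20 |
|---|---|---|---|---|---|
| Lower bound (3.3) | 2.6e−05 | 3.1e−06 | 3.3e−07 | 2.6e−09 | 4.1e−19 |
| Upper bound (3.4) | 8.6e−05 | 1.1e−05 | 8.7e−07 | 5.9e−09 | 6.9e−19 |

For $8\le k\le14$, the base in (3.3) exceeds $1/6$. Every $k\le7$ has a multiple in this range, so $\mathcal E_k\ge6^{-k}>10^{-6}$ for $k\le7$.

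Together with the table, this settles the best possible iteration count for the stopping criterion $RES<10^{-6}$ used in [18]. No system with $\delta=\pi/4$, whatever its order and parameters, meets the criterion for all right-hand sides at a step $k\le9$. A tridiagonal system of order five meets it at step ten. A commuting pair needs at least forty steps, by Remark 2.1.

## 6. Conclusions

We have determined, up to a factor $1+O(1/k)$, the smallest worst-case relative residual that $k$ stationary EP-SHSS steps can produce on any system with given extreme generalized eigenvalues. The best average reduction per step is asymptotic to $\pi\gamma\tan\delta/k$. If the rotated Hermitian part has condition number at most a fixed $\kappa>1$, it is asymptotic to $\pi\tan\delta/((\kappa-1)\ln k)$. The lower bounds hold in every dimension, for non-singular and for consistent singular systems. The systems that approach them are specially built, depend on $k$, and have non-commuting real and imaginary parts.

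## References

[1] T. Andô, On a pair of commutative contractions. *Acta Sci. Math. (Szeged)* **24** (1963) 88–90.

[2] O. Axelsson and A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems. *Numer. Linear Algebra Appl.* **7** (2000) 197–218.

[3] Z.-Z. Bai, On semi-convergence of Hermitian and skew-Hermitian splitting methods for singular linear systems. *Computing* **89** (2010) 171–197.

[4] Z.-Z. Bai, M. Benzi and F. Chen, Modified HSS iteration methods for a class of complex symmetric linear systems. *Computing* **87** (2010) 93–111.

[5] Z.-Z. Bai, M. Benzi and F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems. *Numer. Algor.* **56** (2011) 297–317.

[6] Z.-Z. Bai, G.H. Golub and M.K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems. *SIAM J. Matrix Anal. Appl.* **24** (2003) 603–626.

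[7] S. Butterworth, On the theory of filter amplifiers. *Exp. Wireless Wireless Eng.* **7** (1930) 536–541.

[8] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer and J. Urschel, A new angle on matrix-vector complexity. Preprint arXiv:2611.31955 (2026).

[9] F. Chen and Q.-Q. Liu, On semi-convergence of modified HSS iteration methods. *Numer. Algor.* **64** (2013) 507–518.

[10] P.R. Chernoff, Optimal Landau–Kolmogorov inequalities for dissipative operators in Hilbert and Banach spaces. *Adv. Math.* **34** (1979) 137–144.

[11] M. Crouzeix and C. Palencia, The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* **38** (2017) 649–655.

[12] E.B. Davies and B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *J. Approx. Theory* **141** (2006) 189–213.

[13] M. Dereziński, E.N. Epperly and R.A. Meyer, The matrix-vector complexity of $Ax=b$. Preprint arXiv:2602.04842 (2026).

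[14] W. Kahan, Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* **39** (1973) 235–241.

[15] G.A. Kalyabin, Sharp constants in inequalities for intermediate derivatives (the Gabushin case). *Funct. Anal. Appl.* **38** (2004) 184–191.

[16] T. Kato, On an inequality of Hardy, Littlewood, and Pólya. *Adv. Math.* **7** (1971) 217–218.

[17] C.-L. Li and C.-F. Ma, On Euler-extrapolated Hermitian/skew-Hermitian splitting method for complex symmetric linear systems. *Appl. Math. Lett.* **86** (2018) 42–48.

[18] C.-L. Li and C.-F. Ma, On Euler preconditioned SHSS iterative method for a class of complex symmetric linear systems. *ESAIM: M2AN* **53** (2019) 1607–1627.

[19] C.-X. Li and S.-L. Wu, A single-step HSS method for non-Hermitian positive definite linear systems. *Appl. Math. Lett.* **44** (2015) 26–29.

[20] R. Mathias, The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* **14** (1993) 1152–1167.

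[21] M.-L. Zeng and C.-F. Ma, A parameterized SHSS iteration method for a class of complex symmetric system of linear equations. *Comput. Math. Appl.* **71** (2016) 2124–2131.
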